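# Non-commuting hidden units can replace the visible Hamiltonian of a quantum Boltzmann machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the hidden units of a quantum Boltzmann machine can represent when their Hamiltonian terms need not commute. We show that they can replace every interaction among the visible units, even if they do not interact with one another. Any all-visible machine whose terms have polynomial-size circuits is approximated in relative entropy by a bipartite two-body machine with polynomially many hidden qubits and polynomial weights. The same holds for the output of any polynomial-size circuit on the visible qubits. This gives an unconditional exponential separation in weight from classical and semi-quantum restricted Boltzmann machines on an explicit classical distribution. We also show that $\Theta(4^n/n)$ hidden qubits are necessary and sufficient to approximate all $n$-qubit states, and that an entangled pure state requires weight $\Omega(1/\epsilon)$ at loss $\epsilon$.

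## 1 Introduction

A generative model is useful for quantum data if it describes complicated states with few parameters. Quantum Boltzmann machines [1–4] attempt this with thermal states. Writing $\gamma(H)=e^{-H}/\mathrm{Tr}\,e^{-H}$, the model and its loss on a data state $\rho$ are

$$\sigma_v(H)=\mathrm{Tr}_h\,\gamma(H),\qquad S(\rho|\sigma_v)=\mathrm{Tr}[\rho\log\rho]-\mathrm{Tr}[\rho\log\sigma_v],\tag{1}$$

where $\mathrm{Tr}_h$ removes the hidden units. Wiebe and Wossnig [1] consider Hamiltonians

$$H=H_v+H_h+H_{\rm int}=\sum_k\theta_k\,v_k\otimes h_k,\tag{2}$$

and obtain a variational training method when the $h_k$ commute. In that class the hidden units only select among visible Hamiltonians. If every $v_k$ acts on one qubit, then $\sigma_v$ is separable however many hidden units there are. This raises a question: if the $h_k$ need not commute, how much of the work of $H_v$ can the hidden units take over, and at what cost?

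Classically, hidden units take over only part of it efficiently. Restricted Boltzmann machines are universal approximators [5, 6], but they cannot efficiently represent the inner product modulo 2 [7]. They are weaker than deep machines, both for distributions [8] and, under complexity assumptions, for wave functions [9]. Demidik et al. [10] argue that quantum hidden units attached to classical visible units save a factor of three. The universality result of Wu et al. [11] concerns a different model, with couplings between visible units and post-selected hidden units.

Quantum marginals need not be mixtures of Gibbs states of averaged Hamiltonians [12], and perturbative gadgets and clocks let two-body Hamiltonians simulate far more general ones [13–16]. However, those simulations let the ancillas interact with each other. In a restricted machine they cannot, and no visible qubit is spare, because each one carries output.

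**Our Contribution:** We show that independent hidden qubits with two-body couplings can replace any visible Hamiltonian given by circuits, at polynomial cost (Theorem 5). The main idea is to give up a small part of the visible Hilbert space and run a clock inside it. An exponential separation from machines with classical visible units follows (Theorem 6). We also determine the size of a universal machine up to a constant factor (Theorem 3). Finally, we use the variational bound of [1] to show that polynomial growth of the weights in $1/\epsilon$ is unavoidable (Theorem 7).

## 2 Representing States with Boltzmann Machines

We work with the architecture usually called a quantum restricted Boltzmann machine. An operator is *one-body* if it is a linear combination of the identity and single-qubit Pauli matrices.

**Definition 1.** A *bipartite machine* with $n$ visible and $m$ hidden qubits is a Hamiltonian (2) in which each $v_k$ and each $h_k$ is the identity or a single-qubit Pauli matrix. Its *weight* is $\|\theta\|_1$.

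We give two constructions. The first covers every state and has exponential size. The second is efficient and uses the gadget behind the first as a subroutine. Proofs are in the supplemental material.

### 2.1 Universal approximation for general states

A *product projector* is a tensor product of rank-one projectors on some visible qubits and identities on the others. A hidden qubit can detect such a projector through its $Z$ couplings and turn it into an energy shift through its $X$ couplings. This is a variant of the mediator gadget of [14].

**Lemma 2.** Let $V$ be any Hamiltonian on $q$ visible and hidden qubits. For $j\le M$, let $\Pi_j$ be a product projector and $A_j$ a Hermitian one-body visible operator. One can add $M$ hidden qubits and bipartite terms to $V$ so that the new Gibbs state is within $\epsilon$ in trace norm of

$$\gamma\Big(V-\sum_jA_j\Pi_jA_j\Big)\otimes|0\rangle\langle0|^{\otimes M}.$$

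The added weight is polynomial in $q$, $M$, $\|V\|$, $\max_j\|A_j\|$ and $1/\epsilon$. In particular, visible terms on $\ell$ qubits can be replaced by $4^\ell$ hidden qubits each.

The freedom in $A_j$ lets one hidden qubit control of order $n$ coefficients. We exploit it with a covering argument, in the spirit of [6].

**Theorem 3.** Let $m(n)$ be the least number of hidden qubits for which bipartite machines achieve $\inf_\theta S(\rho|\sigma_v)=0$ for every $n$-qubit state $\rho$. Then

$$\frac{4^n-1-3n}{9n+3}\le m(n)\le\frac{10\cdot4^n}{n}+2^n.$$

### 2.2 Efficient representation for Hamiltonians given by circuits

The cost $4^\ell$ in Lemma 2 is polynomial only for $\ell=O(\log n)$. We now consider an all-visible target with no locality assumption,

$$H_\star=\sum_{k=1}^D\theta^\star_kU_k,\tag{3}$$

where each $U_k$ is a Hermitian unitary given by at most $T$ one- and two-qubit gates on the $n$ visible qubits. Put $s=n+D+T+\|\theta^\star\|_1+1/\epsilon$.

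For a subspace or its projector $P$, let $\gamma_P(H)$ be the Gibbs state of the compression of $H$ to $P$. Discarding an unlikely subspace changes the Gibbs state little.

**Lemma 4.** If $p=\mathrm{Tr}[(I-P)\gamma(H)]<1$, then

$$S\big(\gamma_P(H)\,\big|\,\gamma(H)\big)\le(2\|H\|+1)\frac{p}{1-p}.$$

On $O(\log s)$ qubits, a subspace can have tiny probability and still have polynomial dimension, which is enough for a clock. Algorithm 1 outlines how the clock is made to act on the retained states.

> **Algorithm 1: Compiling $H_\star$ into a bipartite machine**
>
> **Input:** The Hamiltonian (3) and an error $\epsilon$.
> **Output:** A machine satisfying Theorem 5.
>
> 1. Split the visible qubits into registers $R,Q$ of size $O(\log s)$ and a remainder $E$. Discard one basis state of $R$ and a small fraction of those of $Q$.
> 2. Place a clock for the circuits in the discarded states of $Q$. Couple $Q$ to hidden registers $Q',R'$, which stand in for $Q,R$ while the clock runs.
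> 3. For each of polynomially many product states of $R$, add a copy of $Q'R'$ and a flag qubit. Exciting this block pins $R$ to that state.
> 4. Condition the visible clock terms on the discarded state of $R$. They vanish on the retained states of $R$, but act whenever $R$ is pinned.
> 5. Flip the flags weakly. The second-order energy shift is $H_\star$, up to a term on $RQ$ that is subtracted.
> 6. Remove all interactions among visible qubits with Lemma 2. Add $4n$ hidden qubits to bound the spectrum of $\sigma_v$ from below.

**Theorem 5.** For every $H_\star$ of the form (3) and every $\epsilon\in(0,1)$, there is a bipartite machine on the same $n$ visible qubits with

$$S\big(\gamma(H_\star)\,\big|\,\sigma_v\big)\le\epsilon,\qquad m+\|\theta\|_1\le s^{O(1)}.$$

If a pure state $\psi$ is prepared from $|0^n\rangle$ by $T$ two-qubit gates, then $S(\psi|\sigma_v)\le\epsilon$ is achieved with $m+\|\theta\|_1\le\mathrm{poly}(n,T,1/\epsilon)$.

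The gain is present even for classical data. Let $n=2k$, and let $\rho_{\rm IP}$ be the diagonal state with probabilities proportional to $\exp((-1)^{x\cdot y})$, for $x,y\in\{0,1\}^k$. It is the Gibbs state of minus a product of $k$ controlled-$Z$ gates, so Theorem 5 applies.

**Theorem 6.** Bipartite machines with $m+\|\theta\|_1\le\mathrm{poly}(n,1/\epsilon)$ achieve $S(\rho_{\rm IP}|\sigma_v)\le\epsilon$. If every $v_k$ is diagonal, then $S(\rho_{\rm IP}|\sigma_v)\le10^{-3}$ requires $\|\theta\|_1=\Omega(2^{n/10})$, for any number of hidden qubits.

The lower bound adapts the argument of [7] to relative entropy and to the semi-quantum machines of [10]. By data processing, the upper bound also holds for the KL divergence after measuring the visible qubits.

### 2.3 The variational bound and the size of the weights

For commuting $h_k$, the bound of [1] can be written as

$$\widetilde S(\rho|H)=\min_\alpha S\big(\rho\otimes\alpha\,\big|\,\gamma(H)\big),$$

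where $\alpha$ ranges over hidden states. This expression is an upper bound on the loss for arbitrary $h_k$. For pure data, Lemma 4 gives a converse.

**Theorem 7.** Let $\psi$ be pure, and let $S(\psi_i)$ be the entropy of its $i$th qubit. In (2), let each $v_k$ be the identity or a single-qubit Pauli matrix, and let the $h_k$ be arbitrary Hermitian unitaries. Then

$$\sum_{i=1}^nS(\psi_i)\le\widetilde S(\psi|H)\le(2\|\theta\|_1+1)\big(e^{S(\psi|\sigma_v)}-1\big).$$

A fixed entangled pure state therefore needs weight $\Omega(1/\epsilon)$ at loss $\epsilon$, even with interactions among hidden units. The first inequality also shows that $\widetilde S$ stays bounded away from zero on machines that represent such a state well.

## 3 Conclusion

With commuting hidden terms, a bipartite machine produces only separable states. With diagonal visible terms, it needs exponential weight for a simple distribution. When neither restriction is imposed, it matches every all-visible machine given by circuits, up to polynomial overhead.

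These results concern representation. They do not show that training finds the weights or that the Gibbs states are easy to prepare, and the polynomial in Theorem 5 has a large degree.

Several questions remain open. We do not know the optimal power of $1/\epsilon$ in the weight. We also do not know whether Theorem 5 extends to circuits with polynomially many ancillas, or to targets that have hidden units of their own.

## 4 Supplemental material

### 4.1 Mathematical preliminaries

By the Gibbs variational principle, $\gamma_{\mathcal L}(H)$ minimizes $S(\cdot|\gamma(H))$ among states supported in $\mathcal L$. The minimum is $\log(Z/Z_{\mathcal L})$, where $Z$ and $Z_{\mathcal L}$ are the two partition functions. We also use Pinsker's inequality $\|\rho-\sigma\|_1^2\le2S(\rho|\sigma)$.

The next lemma is a Gibbs-state form of standard gadget estimates [13–15].

**Lemma 8.** Let $V$ be Hermitian on a space of dimension at most $2^q$, with $\|V\|\le w$ and $w\ge1$. Let $\Delta$ and $\lambda$ exceed a sufficiently large polynomial in $q,w,1/\epsilon$.

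(a) For Hermitian $V'$, $\|\gamma(V)-\gamma(V')\|_1\le\|V-V'\|$.

(b) If $\Gamma\succeq0$ has kernel $\mathcal L\ne0$ and its other eigenvalues are at least $\Delta$, then $\|\gamma(\Gamma+V)-\gamma_{\mathcal L}(V)\|_1\le\epsilon$.

(c) Let $G\succeq1/w$ act on $\mathcal L^\perp$ and let $B:\mathcal L\to\mathcal L^\perp$ have norm at most $w$, both extended by zero. Then

$$\big\|\gamma\big(\lambda^2G+\lambda(B+B^\dagger)+V\big)-\gamma_{\mathcal L}(V-B^\dagger G^{-1}B)\big\|_1\le\epsilon.$$

*Proof.* (a) The two relative entropies between the states sum to $\mathrm{Tr}[(\gamma(V)-\gamma(V'))(V'-V)]$. Apply Pinsker's and Hölder's inequalities.

(b) For $x\in\mathcal L$ and $y\in\mathcal L^\perp$, we have $2w\|x\|\|y\|\le(2w^2/\Delta)\|x\|^2+(\Delta/2)\|y\|^2$. With $V_{\mathcal L}$ the compression of $V$, this gives

$$\Gamma+V\succeq(V_{\mathcal L}-2w^2/\Delta)\oplus(\Delta/2-w).$$

Since $Z_{\mathcal L}\ge e^{-w}$, we get $\log(Z/Z_{\mathcal L})\le2w^2/\Delta+2^qe^{2w-\Delta/2}$. Apply Pinsker's inequality.

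(c) Put $\Xi=G^{-1}B/\lambda$ and $V'=V-B^\dagger G^{-1}B$, and let $P^\perp$ project on $\mathcal L^\perp$. The Hamiltonian equals $\Gamma+V'$, where $\Gamma=\lambda^2(P^\perp+\Xi)^\dagger G(P^\perp+\Xi)$. The kernel of $\Gamma$ is $\mathcal L'=(I-\Xi)\mathcal L$. Its other eigenvalues are at least $\lambda^2/w$, because $(P^\perp+\Xi)(P^\perp+\Xi)^\dagger\succeq P^\perp$. By (b), the Gibbs state is close to $\gamma_{\mathcal L'}(V')$. The unitary polar factor of $I-\Xi+\Xi^\dagger$ maps $\mathcal L$ onto $\mathcal L'$ and is within $O(w^2/\lambda)$ of $I$. Now apply (a). ∎

Let $\phi_0,\dots,\phi_3$ be the projectors with Bloch vectors $(\pm1,\pm1,\pm1)/\sqrt3$, with an even number of minus signs. They satisfy

$$\sum_a\phi_a=2I,\qquad\mathrm{Tr}[\phi_a\phi_b]=\tfrac13\ \ (a\ne b),\qquad\langle0|\phi_a|0\rangle\ge\tfrac15,$$

and their dual basis is $(3\phi_a-I)/2$. For a string $j$, write $\phi_j=\bigotimes_i\phi_{j_i}=|\phi_j\rangle\langle\phi_j|$. We denote $I,X,Y,Z$ also by $\sigma^0,\dots,\sigma^3$, and put $\sigma^-=|0\rangle\langle1|$ and $\sigma^+=|1\rangle\langle0|$.

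### 4.2 Deferred proofs

#### 4.2.1 Mediators and universality

*Proof of Lemma 2.* Let $\Gamma_j$ be the sum of the complements of the rank-one factors of $\Pi_j$. It is one-body, has nonnegative integer spectrum, and its kernel is the range of $\Pi_j$. Add to $V$ the terms

$$\sum_j\Big[(\lambda^2+\lambda^3\Gamma_j)\otimes|1\rangle\langle1|_j+\lambda A_j\otimes X_j\Big].$$

Apply Lemma 8(c), with $\mathcal L$ the space where all new qubits are $0$. Here $G=\sum_j(I+\lambda\Gamma_j)\otimes|1\rangle\langle1|_j+O(1/\lambda)$ on $\mathcal L^\perp$. With polynomial implied constants,

$$B^\dagger G^{-1}B=\sum_jA_j(I+\lambda\Gamma_j)^{-1}A_j+O(1/\lambda)=\sum_jA_j\Pi_jA_j+O(1/\lambda).$$

Lemma 8(a) removes the error term.

For the last claim, expand an $\ell$-qubit term as $K=\sum_jk_j\phi_j$. The dual basis gives $|k_j|\le k:=(3/2)^\ell\|K\|$. Then $K=2^\ell kI-\sum_j(k-k_j)\phi_j$, so take $A_j=\sqrt{k-k_j}\,I$. ∎

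*Proof of Theorem 3.* Give $A\subseteq[n]$ the measure $3^{|A|}/4^n$. Call a family *covering* if every set either belongs to it or arises from a member by adding one element. Following the recursion of [17], we find a covering family $\mathcal A_n$ of measure at most $10/n$.

For $n\le10$, take all sets. Otherwise split $[n]$ into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2\ge n/3$. Include each subset of the first part in $\mathcal X$ independently with probability $8/n$. Let $\mathcal Y$ consist of the subsets of that part that do not arise from a member of $\mathcal X$ by adding one element. Its expected measure is $(1-6/n)^{n_1}\le e^{-3}$. The family $(\mathcal X\times2^{[n_2]})\cup(\mathcal Y\times\mathcal A_{n_2})$ is covering, and its expected measure is at most $(8+30e^{-3})/n<10/n$.

The product projectors $\Pi_a=\bigotimes_i(I+\sigma^{a_i})/2$, for $a\in\{0,1,2,3\}^n$, form a basis of the Hermitian operators. Let $\mathcal C$ contain the strings with support in $\mathcal A_n$, so $|\mathcal C|\le10\cdot4^n/n$. By the covering property, every Hermitian $K$ equals $\sum_{a\in\mathcal C}\Pi_aO_a$, where $O_a$ is Hermitian, one-body and supported off the support of $a$. With $A_a=t-O_a/(2t)$,

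$$-\sum_{a\in\mathcal C}A_a\Pi_aA_a=K-t^2\sum_{a\in\mathcal C}\Pi_a+O(t^{-2}).$$

The sum $\sum_{\mathcal C}\Pi_a$ is diagonal in the product eigenbasis of $X+Y+Z$. Hence $2^n$ further terms with scalar $A_j$ supply $-t^2(|\mathcal C|-\sum_{\mathcal C}\Pi_a)$, which makes the $t^2$ contribution constant.

By Lemma 2 and Lemma 8(a), every full-rank state $\gamma(K)$ is a limit of visible states. For general $\rho$, put $\rho_\eta=(1-\eta)\rho+\eta I/2^n$. Then $S(\rho|\rho_\eta)\le-\log(1-\eta)$, and $S(\rho|\cdot)$ is continuous at $\rho_\eta$. This proves the upper bound.

For the lower bound, the spectral theorem shows that $\theta\mapsto\sigma_v$ is definable in the real exponential field, which is o-minimal [18]. In such a structure, neither definable maps nor closures increase dimension [19, Ch. 4]. A universal model is dense by Pinsker's inequality. Its $3n+3m+9nm$ parameters must therefore number at least $4^n-1$. ∎

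#### 4.2.2 A clock in the discarded subspace

*Proof of Lemma 4.* Write $\gamma=\gamma(H)$ and $\bar P=I-P$. The operator $P\gamma P$ has the same spectrum as $\gamma^{1/2}P\gamma^{1/2}\preceq\gamma$. Operator monotonicity of the logarithm, followed by $[\gamma,H]=0$, gives

$$\begin{aligned}\mathrm{Tr}\big[P\gamma P(\log P\gamma P-\log\gamma)\big]&\le\mathrm{Tr}\big[(P\gamma P-\gamma^{1/2}P\gamma^{1/2})H\big]\\&=\mathrm{Tr}\big[(\bar P\gamma\bar P-\gamma^{1/2}\bar P\gamma^{1/2})H\big]\le2p\|H\|.\end{aligned}$$

The trial state $P\gamma P/(1-p)$ thus has relative entropy at most $2p\|H\|/(1-p)-\log(1-p)$. Finally, $-\log(1-p)\le p/(1-p)$. ∎

We now set up the proof of Theorem 5. In this and the next subsection, "polynomial" means $s^{O(1)}$, and $O(\delta^k)$ hides such a factor.

Let $R$ have $r$ qubits and $Q$ have $c\ge5r$ qubits, with $r,c=O(\log s)$ fixed below. If $r+c>n$, then $4^n$ is polynomial and Lemma 2 approximates $\gamma(H_\star)$ in trace norm directly. So assume $r+c\le n$.

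Let $\Omega\subset\{0,1\}^c$ contain the strings with at least three zeros among their first $3r$ bits, and let $P_\Omega$ project on their span. Changing ones to zeros preserves $\Omega$. For $r\ge3$, its complement has density at most $2^{-r}$. Put

$$P_R=I-|0^r\rangle\langle0^r|_R,\qquad P=P_RP_\Omega.$$

Conjugating $H_\star$ by a uniformly random string of $X$'s and identities makes the mean of $\mathrm{Tr}[(I-P)\gamma(H_\star)]$ at most $2^{1-r}$. Such conjugations preserve bipartite machines, so we may assume that this bound holds for $H_\star$ itself. By Lemma 4, we can fix $r=O(\log s)$ with

$$\|\gamma_P(H_\star)-\gamma(H_\star)\|_1\le\epsilon.\tag{4}$$

The one-qubit map $O\mapsto\sum_a\phi_a\mathrm{Tr}[\phi_aO]$ has inverse $O\mapsto\frac54O-\frac14\sum_{\mu=1}^3\sigma^\mu O\sigma^\mu$. Apply this inverse to $H_\star$ on each qubit of $R$, and relabel $R$ as a hidden register $R'$. The resulting Hermitian operator $\hat H$ satisfies

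$$\sum_{j\in\{0,1,2,3\}^r}\phi_j\otimes\langle\phi_j|\hat H|\phi_j\rangle_{R'}=H_\star.\tag{5}$$

It is a combination of $4^rD$ polynomial-size circuits with polynomially bounded coefficients. Let $Q'$ be a hidden register of $c$ qubits.

**Lemma 9.** For a suitable $c=O(\log s)$ and every $\delta>0$ below an inverse polynomial threshold, there is an operator $G=K+C\succ0$ on $QEQ'R'$ with these properties:

- $K$ is a sum of at most $n$ terms, each acting on $Q$ and at most one qubit of $E$.
- $C$ consists of bipartite terms between $Q$ and $Q'R'$.
- All these terms, and $G^{-1}$, have norm $\mathrm{poly}(s,1/\delta)$.
- For a polynomially bounded Hermitian $K_0$ acting only on $QR'$,

$$P_\Omega\,\langle0^c|G^{-1}|0^c\rangle_{Q'}\,P_\Omega=K_0-\delta P_\Omega\hat HP_\Omega+O(\delta^2).\tag{6}$$

*Proof.* **Step 1: compensating the transfer from $Q$ to $Q'$.** For $0\le k\le c$, define

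$$a(k)=\int_0^\infty e^{-(c+1)t}\sinh^kt\,dt\ \ge\ \frac{k!}{(c+1)^{k+1}}\ \ge\ \frac{e^{-c-1}}{c+1}.$$

Let $\hat a$ multiply a string $|y\rangle$ of Hamming weight $|y|$ by $a(|y|)$. Fourier expansion on $\mathbb Z_{c+1}$ writes $\hat a^{-1}$ as a combination of $c+1$ products of one-qubit phase gates, with coefficients at most $2^{O(c)}$. After relabelling $Q$ as $Q'$ and absorbing phases into the circuits,

$$F:=-\hat a^{-1}\hat H\hat a^{-1}=\sum_l\kappa_l(\tilde U_l+\tilde U_l^\dagger),\qquad\kappa_l>0,$$

for circuits $\tilde U_l$ on $R'Q'E$. Since $c\le n$, their number and size have polynomial bounds independent of the choice of $c$. The $\kappa_l$ are polynomially bounded once $c=O(\log s)$ is fixed.

**Step 2: the clock.** Introduce two scratch qubits. Allow as gates all unitaries on the scratch, and controlled-$X$ and controlled-$Y$ gates from a scratch qubit to a qubit of $R'Q'E$.

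These gates suffice. Choose a one-qubit unitary $u$ with $uXu^\dagger=X$ and $uZu^\dagger=Y$. A swap of a scratch qubit with qubit $i$ is a product of controlled-$X$ and controlled-$Z$ gates from the scratch and Hadamard gates on the scratch. So $u_i\,\mathrm{SWAP}\,u_i^\dagger$ is a product of allowed gates. To apply a two-qubit gate $g$, apply these modified swaps to its qubits, apply $(u\otimes u)^\dagger g(u\otimes u)$ to the scratch, and repeat the swaps.

Write each $I\otimes\tilde U_l$ as a product $g_{l,\tau}\cdots g_{l,1}$ of allowed gates, with a common length $\tau\ge1$. Define

$$L=\bigoplus_l\Big(2I-\sum_{t=1}^\tau\big(|t\rangle\langle t-1|\otimes g_{l,t}+\text{h.c.}\big)\Big),\qquad|o\rangle=\bigoplus_l\sqrt{\kappa_l(\tau+2)}\,\big(|0\rangle+|\tau\rangle\big)|00\rangle.$$

As for the Feynman–Kitaev clock [20], conjugation by $\sum_t|t\rangle\langle t|\otimes g_{l,t}\cdots g_{l,1}$ turns each summand into the Dirichlet Laplacian on a path with $\tau+1$ vertices. That matrix has spectrum in $[(\tau+2)^{-2},4]$. Its inverse has entry $(\tau+1)/(\tau+2)$ at each endpoint and $1/(\tau+2)$ between the endpoints. Hence, for a polynomially bounded scalar $\alpha$,

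$$\langle o|L^{-1}|o\rangle=\alpha I+F.\tag{7}$$

Let $\mathbb C^N$ be the space of $l$, $t$ and the scratch. By the choice of gates,

$$L=L_E+\sum_{i=1}^c\big(A_i\otimes\sigma^+_{Q'_i}+\text{h.c.}\big)+\sum_{\nu=1}^{2r}M_\nu\otimes h_\nu.$$

Here the $h_\nu$ are the $X$ and $Y$ matrices on $R'$, and $A_i$ and $M_\nu=M_\nu^\dagger$ act on $\mathbb C^N$ with norm at most 4. Each term of $L_E$ acts on $\mathbb C^N$ and at most one qubit of $E$.

**Step 3: embedding $\mathbb C^N$ in $Q$.** Using the bound on $N$ that is independent of $c$, fix $b=O(\log s)$ with $2^b\ge N(n+4^r)$, and set $c=5r+4b$. Give a distinct label $\ell\in\{0,1\}^b$ to every pair $(z,x)\in\{0,1\}^{2r}\times[N]$ and every pair $(i,x)\in[c]\times[N]$.

For a pair $(z,x)$, let $y_{z,x}=(1^{3r},z,\ell,\ell,\ell,\ell)$. For a pair $(i,x)$, obtain $y^0_{i,x}$ and $y^1_{i,x}$ from $(1^{3r},0^{2r},\ell,\ell,\ell,\ell)$ by setting bit $i$ to 0 and to 1. Strings with different labels are at Hamming distance at least two from each other. All of them are at distance at least two from $\Omega$.

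The operators $W_z=4^{-r}\big(I+\frac1{8r}\sum_\nu(-1)^{z_\nu}M_\nu\big)$ are positive semidefinite and sum to $I$. Define

$$J_0=\sum_{z,x}|y_{z,x}\rangle\langle x|\sqrt{W_z},\qquad J_1=\sum_{i,x}\big(|y^0_{i,x}\rangle\langle x|-|y^1_{i,x}\rangle\langle x|A_i\big),$$

$$J=J_0\sqrt{I-\delta J_1^\dagger J_1}+\sqrt\delta\,J_1.$$

Then $J$ is an isometry, and the distance property gives

$$J^\dagger\sigma^-_{Q_i}J=-\delta A_i,\qquad J^\dagger Z_{Q_{3r+\nu}}J=\frac{M_\nu}{8r}+O(\delta).$$

Now set

$$C=-\sum_{i=1}^c\big(\sigma^-_{Q_i}\otimes\sigma^+_{Q'_i}+\text{h.c.}\big)+8r\delta\sum_{\nu=1}^{2r}Z_{Q_{3r+\nu}}\otimes h_\nu,$$

$$K=(c+1)P_\Omega+\delta JL_EJ^\dagger+\delta\big(|0^c\rangle\langle o|J^\dagger+\text{h.c.}\big)+\Lambda(I-P_\Omega-JJ^\dagger).$$

**Step 4: the inverse.** The distance property also gives $P_\Omega CJ=0$. The compression of $G$ to $\mathrm{ran}\,P_\Omega\oplus\mathrm{ran}\,J$ is therefore

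$$\begin{pmatrix}G_\Omega&\delta|0^c\rangle\langle o|\\\delta|o\rangle\langle0^c|&\delta L+O(\delta^2)\end{pmatrix},\qquad G_\Omega=P_\Omega(c+1+C)P_\Omega.$$

Let $G_0$ be the value of $G_\Omega$ at $\delta=0$. Each hopping term has norm one, so $G_0\succeq I$ on $\mathrm{ran}\,P_\Omega$. Multiplying the matrix on both sides by $\mathrm{diag}(1,\delta^{-1/2})$ gives $G_0\oplus L+O(\sqrt\delta)$. The matrix is thus positive definite, with an inverse of norm $O(1/\delta)$.

Take $\Lambda=\mathrm{poly}(s,1/\delta)$ large enough. By Schur complementation, $G\succ0$, and $G^{-1}$ is within $O(\delta^2)$ of this inverse extended by zero. A second Schur complement, together with (7), gives

$$P_\Omega G^{-1}P_\Omega=G_\Omega^{-1}+\delta\,G_0^{-1}\big(|0^c\rangle\langle0^c|_Q\otimes(\alpha+F)\big)G_0^{-1}+O(\delta^2).\tag{8}$$

Start from $|y\rangle_Q|0^c\rangle_{Q'}$ with $y\in\Omega$. The hopping terms move each 1 of $y$ independently between $Q_i$ and $Q'_i$, so the string in $Q$ never leaves $\Omega$. The formula $G_0^{-1}=\int_0^\infty e^{-tG_0}dt$ then gives

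$$\langle0^c|_Q\,G_0^{-1}\,|y\rangle_Q|0^c\rangle_{Q'}=a(|y|)\,|y\rangle_{Q'}.$$

Substituting in (8) and using $\hat aF\hat a=-\hat H$ proves (6), with $K_0=\langle0^c|G_\Omega^{-1}|0^c\rangle_{Q'}+\delta\alpha P_\Omega\hat a^2$. ∎

#### 4.2.3 Assembling the machine

We now approximate $\gamma(H_\star)$ in trace norm. For each $j\in\{0,1,2,3\}^r$, introduce a hidden block consisting of a flag qubit $f_j$ and a copy of $Q'R'$. Its *rest state* is the product state $|0\rangle|0^c\rangle|\phi_j\rangle$. Let $\mathcal N_j$ be the one-body operator counting the qubits of the block that are orthogonal to their rest states.

Let $C_j$ be the copy of $C$ on block $j$. Its expectation in the rest state is a one-body operator $\bar C_j$ on $Q$. Put $p_j=\langle0^r|\phi_j|0^r\rangle\ge5^{-r}$, and define

$$\begin{aligned}\Gamma_1&=\sum_j\sum_{i=1}^r(I-\phi_{j_i})_{R_i}\otimes\mathcal N_j,\\
\Gamma_2&=|0^r\rangle\langle0^r|_R-\sum_jp_j|1\rangle\langle1|_{f_j},\\
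\mathbb G&=|0^r\rangle\langle0^r|_R\otimes K+\sum_jp_j\big(C_j-\bar C_j\otimes|0\rangle\langle0|_{f_j}\big),\\
K_1&=\sum_j\phi_j\otimes\langle\phi_j|K_0|\phi_j\rangle_{R'}.\end{aligned}$$

Consider

$$H_1=\Delta_1\Gamma_1+\Delta_2\Gamma_2+\lambda^2\mathbb G+\lambda\sum_j\sqrt{p_j/\delta}\,X_{f_j}+\Delta_3(I-P_\Omega)+K_1/\delta.\tag{9}$$

Choose $1/\delta,\Delta_3,\lambda,\Delta_2,\Delta_1$ in this order, each a sufficiently large polynomial in $s$ and its predecessors. There are five scales, so all are polynomial in $s$. Each reduction below then changes the Gibbs state by $O(\epsilon)$.

**The penalty $\Gamma_1$.** It commutes with every $\mathcal N_j$. If exactly one block $j$ is excited, it vanishes when $R$ is in the state $\phi_j$ and is at least 1 on the orthogonal complement. If two blocks $j\ne j'$ are excited, then $j_i\ne j'_i$ for some $i$, and

$$\Gamma_1\succeq2-\phi_{j_i}-\phi_{j'_i}\succeq1-1/\sqrt3.$$

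By Lemma 8(b), we may compress to the space where either all blocks are at rest, or exactly one block $j$ is excited and $R$ is in the state $\phi_j$.

**The penalty $\Gamma_2$.** Its compression is $|0^r\rangle\langle0^r|_R$ when all blocks are at rest, and $p_j|0\rangle\langle0|_{f_j}$ when block $j$ is excited. This is positive semidefinite with gap at least $5^{-r}$. By Lemma 8(b), we may compress further to $\mathcal L\oplus\bigoplus_j\mathcal L_j$, where:

- in $\mathcal L$, all blocks are at rest and $R$ is orthogonal to $|0^r\rangle$;
- in $\mathcal L_j$, we have $f_j=1$, the other blocks are at rest, $R$ is in the state $\phi_j$, and $QEQ'_jR'_j$ is unconstrained.

**The second-order term.** The operator $\mathbb G$ preserves the flags. Its compression is zero on $\mathcal L$ and equals $p_j(K+C_j)=p_jG$ on $\mathcal L_j$. The compressed flag flips only connect $\mathcal L$ with the $\mathcal L_j$. Lemma 8(c) therefore gives, on $\mathcal L$, the Hamiltonian

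$$\Delta_3(I-P_\Omega)+\frac1\delta P_R\Big(K_1-\sum_j\phi_j\otimes\langle0^c,\phi_j|G^{-1}|0^c,\phi_j\rangle_{Q'R'}\Big)P_R.$$

**The last penalty.** Lemma 8(b) compresses this to the range of $P$. By (5) and (6), the compression is $PH_\star P+O(\delta)$.

Lemma 8(a) and (4) now give $\|\sigma_v(H_1)-\gamma(H_\star)\|_1=O(\epsilon)$. Apart from bipartite terms, (9) consists of $O(n)$ purely visible terms, each on at most $r+c+1=O(\log s)$ qubits. One application of Lemma 2 removes them all. This yields a bipartite machine with polynomial $m+\|\theta\|_1$ and trace-norm error $O(\epsilon)$.

#### 4.2.4 From trace distance to relative entropy

The penalties can make some eigenvalues of $\sigma_v$ extremely small. The next lemma repairs this.

**Lemma 10.** Let $H$ be a bipartite machine. Add $4n$ hidden qubits and set

$$H'=H+\sum_{i=1}^n\sum_{\mu=0}^3\big(\Delta|1\rangle\langle1|_{i\mu}+\sigma_i^\mu\otimes X_{i\mu}\big).$$

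If $\Delta$ exceeds a sufficiently large polynomial in $n,m,\|\theta\|_1,1/\eta$, then $\|\sigma_v(H')-\sigma_v(H)\|_1\le\eta$ and $\sigma_v(H')\succeq\Delta^{-2n}I/16$.

*Proof.* The first claim follows from Lemma 8(b). For the second, write $H'=\Delta\mathcal N+V$, where $\mathcal N$ counts the excited new qubits, and let $w=\|\theta\|_1+4n$. There are $2^{n+m}$ eigenvalues in $[-w,w]$, and the others are at least $\Delta-w$. The former carry at least half of the Gibbs weight.

Let $\Psi$ be a unit eigenvector with eigenvalue $\omega\in[-w,w]$, and let $\Psi_0$ be its component with $\mathcal N=0$. With $\mathcal N^+$ the pseudoinverse, put $\mathcal T=\mathcal N^+(\omega-V)/\Delta$. The eigenvalue equation gives $\Psi=\Psi_0+\mathcal T\Psi$. Since $\|\mathcal T\|\le1/2$, we have $\|\Psi_0\|\ge1/2$ and $\Psi=\sum_{k\ge0}\mathcal T^k\Psi_0$.

Expand $\omega-V$ into Pauli strings, which we call letters. Their coefficients have absolute sum at most $2w$, and each letter flips at most one new qubit. For $\mu\in\{0,1,2,3\}^n$, let $\Psi_\mu$ be the component of $\Psi$ in which the excited new qubits are exactly the $(i,\mu_i)$.

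A word contributing to $\Psi_\mu$ contains the $n$ letters that flip these qubits. Deleting the first occurrence of each leaves a word $u$ of some length $k$, and at most $(n+k)!/k!$ words give the same $u$. The excitation number passes through $1,\dots,n$. The factors $\mathcal N^+$ therefore multiply to at most $1/n!$, with equality when $k=0$. Since Pauli strings commute up to sign,

$$\Psi_\mu=(-\Delta)^{-n}\sigma^\mu\Big(\Psi_0+\sum_{u\ne\emptyset}e_{\mu,u}\,\pi_u\Psi_0\Big),\qquad|e_{\mu,u}|\le e_u:=\binom{n+k}{n}\frac{|c_u|}{\Delta^k}.$$

Here $\sigma^\mu=\bigotimes_i\sigma^{\mu_i}$, the number $c_u$ is the product of the coefficients in $u$, and $\pi_u$ is the product of its letters restricted to the old qubits. Neither $e_u$ nor $\pi_u$ depends on $\mu$, and

$$\sum_{u\ne\emptyset}e_u\le(1-2w/\Delta)^{-n-1}-1\le\tfrac12.$$

For a visible unit vector $\xi$ and any vector $\Phi$, the Pauli twirl gives $\sum_\mu\|\langle\xi|\sigma^\mu\Phi\|^2=2^n\|\Phi\|^2$. The triangle inequality in $\ell^2$ over $\mu$ then yields $\|\langle\xi|\Psi\|\ge2^{n/2}\Delta^{-n}/4$. Squaring and averaging over these eigenvectors proves the claim. ∎

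*Proof of Theorem 5.* Run the trace-norm construction with accuracy $\eta$ and apply Lemma 10. The resulting state $\sigma_v$ is within $O(\eta)$ of $\rho=\gamma(H_\star)$, and $\|\log\sigma_v\|=O(n\log(s/\eta))$. Fannes' inequality gives $|S(\sigma_v)-S(\rho)|=O(\eta n+\eta\log(1/\eta))$. Hence

$$S(\rho|\sigma_v)=S(\sigma_v)-S(\rho)+\mathrm{Tr}[(\sigma_v-\rho)\log\sigma_v]=O\big(\eta n\log(s/\eta)\big).$$

An inverse polynomial $\eta$ makes this at most $\epsilon$.

For $|\psi\rangle=U|0^n\rangle$, take $H_\star=-\log(n/\eta)\sum_iUZ_iU^\dagger$. Then $\|\gamma(H_\star)-\psi\|_1=O(\eta)$, and the same estimate applies with $\rho=\psi$. ∎

#### 4.2.5 Lower bounds on the weight

*Proof of Theorem 6.* The upper bound is Theorem 5. For the lower bound, let $\chi(x,y)=(-1)^{x\cdot y}$ and $W=\|\theta\|_1$. Let $p=e^\chi/Z_p$ and $q$ be the diagonals of $\rho_{\rm IP}$ and $\sigma_v$. Since the $v_k$ are diagonal, $\sigma_v$ is diagonal and the hidden trace factorizes:

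$$F:=\log(Z_pq)=F_0+\ell(x)+\ell'(y)+\sum_jg\big(a_j(x)+b_j(y)\big),\qquad g(u)=\log\cosh\|u\|_2.$$

Here $F_0$ is constant, and $a_j,b_j$ take values in $\mathbb R^3$ with $\|a_j\|_2+\|b_j\|_2\le W_j$, where $|\ell|+|\ell'|+\sum_jW_j\le W$. The function $g$ is 1-Lipschitz and vanishes at 0.

Let $\mathbb E$ denote the uniform average, and suppose the loss $S$ is at most $10^{-3}$. The inequality $\log t\le t-1$ gives $\sum p\,|\log(p/q)|\le S+\|p-q\|_1$. Since $p\ge e^{-2}2^{-n}$,

$$\mathbb E|F-\chi|\le e^2\big(S+\sqrt{2S}\big)\le\tfrac12.$$

Thus $\mathbb E[\chi F]\ge1/2$ and $|F_0|\le W+2$.

Orthogonality of the Hadamard matrix gives

$$|\mathbb E[\chi f(x)f'(y)]|\le2^{-k/2}\big(\mathbb Ef^2\cdot\mathbb Ef'^2\big)^{1/2}.\tag{10}$$

So the first three terms of $F$ contribute $O(2^{-k/2}(W+1))$ to $\mathbb E[\chi F]$. For the $j$th remaining term, divide $[-W_j,W_j]^3$ into $M^3$ equal cubes and replace $a_j(x)$ by the centre of its cube. Apply (10) on each cube and sum using Cauchy–Schwarz. The contribution is at most

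$$\sqrt3\,W_j/M+3W_jM^{3/2}2^{-k/2}.$$

Taking $M=\lceil2^{k/5}\rceil$ gives $1/2\le O(2^{-k/5}(W+1))$, which is the claim. ∎

*Proof of Theorem 7.* Apply Lemma 4 with $P=\psi\otimes I$. The states supported in $P$ are exactly the states $\psi\otimes\alpha$, so the left side of that lemma is $\widetilde S(\psi|H)$. Jensen's inequality gives $S(\psi|\sigma_v)\ge-\log\langle\psi|\sigma_v|\psi\rangle=-\log(1-p)$. Together with $\|H\|\le\|\theta\|_1$, this proves the second inequality.

For the first, fix $\alpha$ and let $H_\alpha=\mathrm{Tr}_h[(I\otimes\alpha)H]$. The Gibbs variational principle, with trial state $\gamma(H_\alpha)\otimes\alpha$, gives $\log\mathrm{Tr}\,e^{-H}\ge S(\alpha)+\log\mathrm{Tr}\,e^{-H_\alpha}$. Hence

$$S\big(\psi\otimes\alpha\,\big|\,\gamma(H)\big)\ge S\big(\psi\,\big|\,\gamma(H_\alpha)\big).$$

Since $H_\alpha$ is one-body, $\gamma(H_\alpha)=\bigotimes_i\gamma_i$ is a product state. The right side therefore equals $-\sum_i\mathrm{Tr}[\psi_i\log\gamma_i]\ge\sum_iS(\psi_i)$. ∎
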